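# Fraudulent stochastic algorithms minimize every C² function, at a sharp universal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the diffusion generated by $U\Delta-\beta\langle\nabla U,\nabla\cdot\rangle$ on a compact Riemannian manifold of dimension $m\geqslant2$, where $\min U=0$. For $\beta>m/2-1$, it is known to converge to a global minimum when all global minima are non-degenerate. We prove that it almost surely minimizes every $\mathcal C^2$ function, whatever its zero set. Its worst-case expected error at time $t$ is exactly of order $t^{-1/(1+\beta)}$. The trajectory has a limit if the zero set is totally disconnected, or if $U$ dominates a power $k<2+2/\beta$ of the distance to this set. This range of exponents is optimal.

**Keywords:** Global optimization, fraudulent algorithms, degenerate minima, almost sure convergence, Dirichlet forms, Hardy inequalities.

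**MSC2020:** primary: 60J60, secondary: 58J65, 90C26, 60F15, 31C25.

## 1 Introduction

A minimization procedure is called **fraudulent** when it is told the minimal value of its objective in advance. Miclo [14] introduced a diffusion of this kind, motivated by swarm algorithms and by stochastic gradient descent, and proved its convergence for Morse functions. Our purpose is to remove all non-degeneracy assumptions and to find the speed that can be guaranteed without any knowledge of the landscape.

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\geqslant2$, with distance $\rho$ and volume measure $\ell$. Let $U\not\equiv0$ be any $\mathcal C^2$ function on $M$ with $\min_MU=0$, and let $K$ be the maximum of the operator norm of its Hessian. Put

$$\mathcal U:=\{U=0\},\qquad N:=M\setminus\mathcal U,\qquad d(x):=\rho(x,\mathcal U)$$

Every non-empty proper closed subset of $M$ is a possible $\mathcal U$. The algorithm is the diffusion $X$ with generator $L_\beta:=U\Delta-\beta\langle\nabla U,\nabla\cdot\rangle$. On the flat torus $\mathbb T^m:=(\mathbb R/2\pi\mathbb Z)^m$ it solves

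$$dX(t)=-\beta\nabla U(X(t))\,dt+\sqrt{2U(X(t))}\,dW(t)\tag{1}$$

where $W$ is a Brownian motion. The points of $\mathcal U$ are fixed, so we always start from some $x\in N$.

Theorem 1 of [14] treats Morse functions, with $\beta$ above a threshold computed from the Hessians at the global minima. It states that $X$ converges a.s. to a point of $\mathcal U$, and that each such point is selected with positive probability. Benaïm and Miclo [2] lowered the threshold to

$$\beta>\frac m2-1\tag{2}$$

They also obtained an explicit exponential speed, and showed that convergence fails for $\beta<m/2-1$. Both papers rely on a local model of $U$ given by its Hessian at the minima.

Two other works are related. When $\mathcal U$ is a non-degenerate submanifold, Wojtowytsch [18] showed that its codimension governs the integrability of the invariant density. Engquist, Ren and Yang [5] obtained algebraic rates in probability for a driftless time-inhomogeneous diffusion, with finitely many minima of prescribed growth.

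Some of our statements involve the one-sided condition

$$\forall\ x\in M,\qquad U(x)\geqslant c_0\,d(x)^k\tag{3}$$

where $c_0>0$ and $k\geqslant2$. For $k>2$ it puts no restriction on the closed set $\mathcal U$, and it allows local minima to accumulate on $\mathcal U$. Our main result is:

**Theorem 1** *Assume (2) and let $x\in N$.*

*(i) We have $\lim_{t\to\infty}d(X(t))=0$, $\mathbb P_x$-a.s. There is a constant $C$, depending only on $M$ and $\beta$, such that*

$$\forall\ t>0,\qquad\mathbb E_x\big[U^{1+\beta}(X(t))\big]\leqslant\frac{CK^\beta}{t}$$

*(ii) Assume in addition that $\mathcal U$ is totally disconnected, or that (3) holds with $k<2+2/\beta$. Then $X(\infty):=\lim_{t\to\infty}X(t)$ exists a.s. The support of its law is the whole boundary of the connected component of $N$ containing $x$. In the totally disconnected case, this boundary is $\mathcal U$.*

In particular, if $\mathcal U$ is finite, each global minimum is selected with positive probability, however degenerate it is. Both exponents in Theorem 1 are optimal:

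**Theorem 2** *Let $\beta>0$.*

*(i) There is $c>0$, depending only on $M$ and $\beta$, with the following property. For each $t\geqslant1$ there are a smooth $U$, with $K\leqslant1$ and a single zero, and a point $x$, such that*

$$\mathbb P_x\big[U(X(t))\geqslant c\,t^{-1/(1+\beta)}\big]\geqslant1/2$$

*(ii) For each $k\geqslant2+2/\beta$ there is a $\mathcal C^2$ function on $\mathbb T^m$ satisfying (3), with $\mathcal U=\{0\}\times\mathbb T^{m-1}$, such that from any $x\in N$, a.s. every point of $\mathcal U$ is a limit point of $X$. If (3) is not required, a single $\mathcal C^\infty$ function has this property for all $\beta>0$.*

Together with Jensen's inequality, the two theorems give:

**Corollary 3** *Assume (2). For $t\geqslant1$, the supremum of $\mathbb E_x[U(X(t))]$ over all $x$ and all $U$ with $K\leqslant1$ lies between two positive multiples of $t^{-1/(1+\beta)}$. On $\mathbb T^m$, Condition (3) guarantees the a.s. existence of $X(\infty)$ if and only if $k<2+2/\beta$.*

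The method also shows that a large zero set lowers the threshold, and that (3) improves the speed. Denote the Hausdorff dimension by $\dim_H$ and, under (3), define

$$\theta:=(1+\beta)(1-2/k)\tag{4}$$

For $\beta>0$, the inequality $k<2+2/\beta$ is equivalent to $\theta<1$.

**Theorem 4** *(i) Assume only that $\beta\geqslant0$ and $\beta>(m-\dim_H\mathcal U)/2-1$. Then for any $x\in N$, we have $d(X(t))\to0$ a.s. and $\mathbb E_x[U^{1+\beta}(X(t))]=o(1/t)$.*

*(ii) Assume (2), (3) and $K\leqslant1$. There is $C$, depending only on $M,\beta,c_0,k$, such that for $x\in N$ and $t\geqslant2$,*

$$\mathbb E_x\big[U^\theta(X(t))\big]\leqslant\frac{C\ln^3t}{t}\quad\text{if }k>2,\qquad\quad\mathbb E_x\big[U^{1+\beta}(X(t))\big]\leqslant Ce^{-t/C}\quad\text{if }k=2$$

Section 2 proves Theorem 1 (i). Section 3 builds on its estimates to obtain Theorem 1 (ii), and then proves Theorems 2 and 4. The classical results we use are stated in the appendix as (A1)–(A7).

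## 2 Proof of the first part of Theorem 1

The idea is as follows. The diffusion is reversible, and its Dirichlet form has the weight $U^{-\beta}$. A non-negative $\mathcal C^2$ function is at most quadratic near each of its zeros, so degeneracy can only make this weight larger. This gives a functional inequality which is uniform in $U$. The inequality yields a decay in $1/t$ when the initial law is spread over a small ball, and Harnack's inequality transfers the estimate to the center of the ball.

Dividing $U$ by $K$ slows the process down by the factor $K$, so we assume $K\leqslant1$. The letter $C$ denotes constants depending only on $M$ and $\beta$, and also on $c_0,k$ when (3) is assumed. Everything before Lemma 7 requires only $\beta\geqslant0$.

Taylor's formula along a geodesic of steepest descent gives $0\leqslant U-s|\nabla U|+s^2/2$ for all $s\geqslant0$. We deduce the well-known facts

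$$|\nabla U|^2\leqslant2U,\qquad\sqrt U\text{ is 1-Lipschitz},\qquad U\leqslant d^2\tag{5}$$

For any real $q$, we have on $N$

$$L_\beta[U^q]=qU^q\Delta U+q(q-1-\beta)U^{q-1}|\nabla U|^2$$

In particular $L_\beta[1/U]\leqslant C/U$. Since $1/U$ is proper on $N$, the process never leaves $N$. Write $(P_t)_{t\geqslant0}$ for its semigroup and put $h:=U^{1+\beta}$. The same formula and Gronwall's lemma give

$$|L_\beta[h]|\leqslant Ch,\qquad U|\nabla h|^2\leqslant Ch,\qquad P_th\leqslant e^{Ct}h\tag{6}$$

For $f\in\mathcal C^2(M)$, we will use the following martingale and its bracket:

$$M^f(t):=f(X(t))-f(X(0))-\int_0^tL_\beta[f](X(s))\,ds,\qquad\langle M^f\rangle_t=2\int_0^t(U|\nabla f|^2)(X(s))\,ds$$

On $N$ we have $L_\beta=h\,\mathrm{div}(U^{-\beta}\nabla\cdot)$. Accordingly, introduce

$$\mu:=h^{-1}\mathbf 1_N\,\ell,\qquad\mathcal E_A(f):=\int_{A\cap N}|\nabla f|^2U^{-\beta}\,d\ell,\qquad\mathcal E:=\mathcal E_M$$

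The semigroup $(P_t)$ is the increasing limit of the semigroups killed outside smooth relatively compact open subsets of $N$. It is therefore self-adjoint in $L^2(\mu)$, and its Dirichlet form is the closure of $(\mathcal E,\mathcal C_c^\infty(N))$; see [6] for this framework. Since there is no explosion, the σ-finite measure $\mathbb P_\mu$ is invariant under time reversal of the paths on any interval $[0,t]$.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $g\in L^2(\mu)$, let $\|g\|_*\in[0,\infty]$ be the best constant in

$$\forall\ f\in\mathcal C_c^\infty(N),\qquad|\mu[gf]|\leqslant\|g\|_*\,\mathcal E(f)^{1/2}$$

This inequality extends to the domain of the form. The next lemma is a quantitative version of the usual transience criterion [6, Section 1.5].

**Lemma 5** *If $\|g\|_*$ and $\|g'\|_*$ are finite, then $t\mapsto|\mu[gP_tg']|$ has a non-increasing majorant whose integral over $\mathbb R_+$ is at most $\|g\|_*\|g'\|_*$. In particular, it is bounded by $\|g\|_*\|g'\|_*/t$ and it is $o(1/t)$.*

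**Proof**

For $\alpha>0$, let $u_\alpha:=\int_0^\infty e^{-\alpha t}P_tg\,dt$. For any $f$ in the domain of the form,

$$\mathcal E(u_\alpha,f)+\alpha\mu[u_\alpha f]=\mu[gf]\tag{7}$$

Taking $f=u_\alpha$ gives $\mathcal E(u_\alpha)\leqslant\mu[gu_\alpha]\leqslant\|g\|_*\mathcal E(u_\alpha)^{1/2}$, whence

$$\mathcal E(u_\alpha)\leqslant\mu[gu_\alpha]\leqslant\|g\|_*^2\tag{8}$$

Letting $\alpha\to0$, we get $\int_0^\infty\|P_{t/2}g\|^2dt\leqslant\|g\|_*^2$, and similarly for $g'$. By the Cauchy–Schwarz inequality, $\|P_{t/2}g\|\,\|P_{t/2}g'\|$ is a suitable majorant. ■

Fix $\kappa\in(0,1/4]$ such that $4\kappa\,\mathrm{diam}(M)$ is smaller than the injectivity radius. For $x\in N$, let $\nu_x$ be the normalized volume on $B_x:=B(x,\kappa\sqrt{U(x)})$. Its density with respect to $\mu$ is

$$g_x:=h\mathbf 1_{B_x}/\ell(B_x)$$

**Lemma 6** *For $x\in N$, $t\geqslant1$ and measurable $\varphi\geqslant0$, we have*

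$$P_t\varphi(x)\leqslant C\,\mu[g_xP_{t+1}\varphi]$$

**Proof**

Put $r:=\kappa\sqrt{U(x)}$. By (5), on $B(x,2r)$ we have $U(x)/4\leqslant U\leqslant9U(x)/4$ and $|\nabla U|\leqslant Cr$. Take normal coordinates at $x$ and divide them by $r$. Then $L_\beta$ becomes a uniformly elliptic operator with bounded coefficients on the Euclidean ball of radius 2. The bounds depend only on $M$ and $\beta$.

For non-negative $\varphi\in\mathcal C_c^\infty(N)$, Harnack's inequality (A1) gives $P_1\varphi(x)\leqslant C\inf_{B_x}P_2\varphi$. Hence $\delta_xP_1\leqslant C\nu_xP_2$ as measures. Integrate $P_{t-1}\varphi$ against both sides. ■

It remains to estimate $\|h\|_*$ and $\|g_x\|_*$. We use the technique of telescoping averages over balls, as in Hajłasz and Koskela [7]. Set

$$\gamma:=\beta+1-m/2,\qquad R_0:=2\,\mathrm{diam}(M)$$

so that (2) reads $\gamma>0$. Let $f\in\mathcal C_c^\infty(N)$, extended by zero to $M$, and write $f_B$ for its $\ell$-average on $B$.

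Call a ball $B=B(z,R)$ *admissible* if $\kappa\sqrt{U(z)}\leqslant R\leqslant R_0$. By (5), $U\leqslant CR^2$ on such a ball. Since $\beta\geqslant0$, the Poincaré inequality (A2) implies

$$\int_B(f-f_B)^2\,d\ell\leqslant CR^{2+2\beta}\mathcal E_B(f)\tag{9}$$

Consequently, for any ball $B'\subset B$ whose radius is between $R/4$ and $R$,

$$|f_{B'}-f_B|\leqslant CR^\gamma\mathcal E_B(f)^{1/2}\tag{10}$$

If $p\in\mathcal U$, every ball $B(p,R)$ with $R\leqslant R_0$ is admissible, and $f$ vanishes near $p$. Summing (10) over dyadic radii gives

$$|f_{B(p,R)}|\leqslant C\sum_{j\geqslant0}(2^{-j}R)^\gamma\,\mathcal E_{B(p,2^{-j}R)}(f)^{1/2}\tag{11}$$

**Lemma 7** *Under (2), for all $x\in N$,*

$$\|h\|_*\leqslant C,\qquad\|g_x\|_*\leqslant Cd(x)^\gamma,\qquad\|g_x\|^2\leqslant\sup g_x\leqslant C$$

*Moreover, for $p\in\mathcal U$, $R>0$ and $f\in\mathcal C_c^\infty(N)$,*

$$\int_{B(p,R)}f^2\,d\ell\leqslant CR^{2+2\beta}\mathcal E_{B(p,R)}(f)\tag{12}$$

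**Proof**

As $\gamma>0$, (11) gives, for $R\leqslant R_0$,

$$|f_{B(p,R)}|\leqslant CR^\gamma\mathcal E_{B(p,R)}(f)^{1/2}\tag{13}$$

With (9), this proves (12) for $R\leqslant R_0$. Larger radii follow because $B(p,R_0)=M$. Next, $h\in L^2(\mu)$ and $\mu[hf]=\ell(M)f_M$, so (13) with $R=R_0$ bounds $\|h\|_*$.

Given $x\in N$, let $p$ be a nearest point of $\mathcal U$ and put $r_j:=2^j\kappa\sqrt{U(x)}$. We have $r_0\leqslant d(x)$ by (5). Let $J$ be the last index with $r_J\leqslant d(x)$. The balls

$$B_x=B(x,r_0)\subset\cdots\subset B(x,r_J)\subset B(p,2d(x))$$

are admissible, and the ratio of two consecutive radii is at most 4. By (10) and (13),

$$|\mu[g_xf]|=|f_{B_x}|\leqslant C\Big(\sum_{j\leqslant J}r_j^\gamma+d(x)^\gamma\Big)\mathcal E(f)^{1/2}\leqslant Cd(x)^\gamma\mathcal E(f)^{1/2}$$

Finally, $g_x\leqslant CU(x)^\gamma\leqslant C$ and $\mu[g_x]=1$. ■

We can now prove Theorem 1 (i). For $t\geqslant1$, the three lemmas give

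$$P_th(x)\leqslant C\mu[g_xP_{t+1}h]\leqslant C/t$$

For $t\leqslant1$, the bound $C/t$ holds because $h\leqslant C$. Integrating in time, and using $P_th\leqslant Ch\leqslant Cd^\gamma$ for $t\leqslant1$, we also obtain

$$\mathbb E_x\Big[\int_0^\infty h(X(t))\,dt\Big]\leqslant Cd(x)^\gamma\tag{14}$$

This integral is thus a.s. finite. By (6), the drift of $h(X(t))$ is absolutely integrable and $\langle M^h\rangle_\infty<\infty$. So $h(X(t))$ converges a.s., and by (14) its limit is 0. By compactness of $M$, we conclude that $d(X(t))\to0$.

## 3 Extensions

The first two subsections prove Theorem 1 (ii), and (2) is assumed in both. We will use a standard consequence of ellipticity: under $\mathbb P_x$, the law of $X(1)$ has a positive density on the component of $N$ containing $x$.

### 3.1 Totally disconnected sets of minima

The limit set of a trajectory is non-empty and connected. By Theorem 1 (i) it is a.s. contained in $\mathcal U$, so it is a single point and $X(\infty)$ exists. By (A3), $N$ is connected and dense, and so $\partial N=\mathcal U$.

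Let $p\in\mathcal U$ and $r>0$. Choose $F\subset B(p,r)$, open and closed in $\mathcal U$, with $p\in F$. Choose a smooth $\varphi$ equal to 1 near $F$ and to 0 near $\mathcal U\setminus F$. Then $L_\beta[\varphi]$ has compact support in $N$, and an integration by parts gives $\|L_\beta[\varphi]\|_*\leqslant\mathcal E(\varphi)^{1/2}<\infty$.

For $y\in N$ close to $p$, we have $\nu_y[\varphi]=1$. Lemmas 5 and 7 then yield

$$\mathbb P_{\nu_y}[X(\infty)\in F]=\lim_{t\to\infty}\nu_y[P_t\varphi]=1+\int_0^\infty\mu\big[g_yP_tL_\beta[\varphi]\big]\,dt\geqslant1-C\mathcal E(\varphi)^{1/2}d(y)^\gamma$$

This is positive when $y$ is close enough to $p$. So $z\mapsto\mathbb P_z[X(\infty)\in F]$ is positive on a subset of $N$ of positive volume. The Markov property at time 1 gives $\mathbb P_x[X(\infty)\in F]>0$ for every $x\in N$, as required.

### 3.2 Under Assumption (3)

The next two lemmas hold for every $k\geqslant2$, with $\theta$ given by (4). The first is a form of the weighted Hardy inequality valid in arbitrary open sets, see Avkhadiev [1] and Lehrbäck [11]. We include a proof.

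**Lemma 8** *For any $f$ in the domain of the form, $\mu[U^\theta f^2]\leqslant C\mathcal E(f)$.*

**Proof**

By density, take $f\in\mathcal C_c^\infty(N)$. Put $\beta':=\beta-\gamma/2$, which also satisfies (2). Given $r>0$, take a maximal $r$-separated family $(p_i)$ in $\mathcal U$. The balls $B(p_i,2r)$ cover $\{d<r\}$, lie in $\{d<2r\}$, and have bounded overlap by (A2). Summing (12), with $\beta'$ in place of $\beta$, we get

$$\int_{\{d<r\}}f^2\,d\ell\leqslant Cr^{2+2\beta'}\int_{\{0<d<2r\}}|\nabla f|^2U^{-\beta'}\,d\ell$$

Multiply by $r^{-3-2\beta}$ and integrate over $r>0$. Since $U\leqslant d^2$,

$$\int_Nf^2d^{-2-2\beta}\,d\ell\leqslant C\int_N|\nabla f|^2U^{-\beta'}d^{-2(\beta-\beta')}\,d\ell\leqslant C\mathcal E(f)$$

To conclude, note that (3) gives $U^{\theta-1-\beta}=U^{-(2+2\beta)/k}\leqslant Cd^{-2-2\beta}$. ■

For $\epsilon\in(0,1/2]$, put $\varphi_\epsilon:=U^\theta\mathbf 1_{\{U>\epsilon\}}$. We bound its integral along the trajectory by the truncation method used for elliptic equations with integrable data [3].

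**Lemma 9** *For any $x\in N$, both $\int_0^\infty\mu[g_xP_t\varphi_\epsilon]\,dt$ and $\int_0^\infty P_t\varphi_\epsilon(x)\,dt$ are at most $C\ln(1/\epsilon)$.*

**Proof**

Let $u_\alpha\geqslant0$ be as in the proof of Lemma 5, with $g=g_x$. For $a>0$, (7) gives

$$\mathcal E(u_\alpha\wedge a)=\mathcal E(u_\alpha,u_\alpha\wedge a)\leqslant\mu[g_x(u_\alpha\wedge a)]\leqslant a$$

We also have $\mathcal E(u_\alpha\wedge a)\leqslant\mathcal E(u_\alpha)\leqslant C$, by (8) and Lemma 7. Put $\pi:=U^\theta\mu$. Lemma 8 applied to $u_\alpha\wedge a$ gives

$$a^2\pi(u_\alpha>a)\leqslant C\min(a,1)$$

Since $\pi(U>\epsilon)\leqslant C\epsilon^{-1-\beta}$, it follows that

$$\mu[u_\alpha\varphi_\epsilon]=\int_0^\infty\pi(u_\alpha>a,\,U>\epsilon)\,da\leqslant C\int_0^\infty\min(\epsilon^{-1-\beta},a^{-1},a^{-2})\,da\leqslant C\ln(1/\epsilon)$$

Letting $\alpha\to0$ proves the first bound. The second follows from Lemma 6 and $\varphi_\epsilon\leqslant C$. ■

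We now show that, when $\theta<1$, the process barely moves while the value of $U$ is halved. The difficulty is the drift, whose total variation we do not control. We eliminate it by time reversal, following the forward–backward martingale method of Lyons and Zheng [12] and Takeda [17].

**Lemma 10** *Assume $\theta<1$. There is $b>0$ with the following property. Let $x\in N$, $\epsilon:=U(x)/2$ and $\tau:=\inf\{t\geqslant0:U(X(t))\leqslant\epsilon\}$. Then*

$$\mathbb P_x\Big[\sup_{t\leqslant\tau}\rho(X(t),x)>C\epsilon^b\Big]\leqslant C\epsilon^b$$

**Proof**

We may assume $\epsilon\leqslant1/2$. Put $S:=\int_0^\tau U(X(t))\,dt$. For any $\eta>0$, distinguishing the cases $U\leqslant\eta$ and $U>\eta$ shows that

$$U\leqslant\eta^{1-\theta}\varphi_\epsilon+\eta^{-\beta}h\qquad\text{on }\{U>\epsilon\}$$

By Lemma 9, (14) and (3),

$$\mathbb E_x[S]\leqslant C\eta^{1-\theta}\ln(1/\epsilon)+C\eta^{-\beta}\epsilon^{\gamma/k}$$

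The choice $\eta=\epsilon^{\gamma/(2k\beta)}$ gives $\mathbb E_x[S]\leqslant C\epsilon^{4b}$ for some $b\in(0,1)$ depending only on $m,\beta,k$. From (14) we also get $\mathbb E_x[\tau]\leqslant C\epsilon^{-1-\beta}$. Hence the event

$$G:=\{S\leqslant\epsilon^{3b},\ \tau\leqslant\epsilon^{-2-\beta}\}$$

has probability at least $1-C\epsilon^b$.

Embed $M$ isometrically in a Euclidean space. As $\rho$ is bounded by a multiple of the Euclidean distance, it suffices to control $f(X(t))-f(x)$ for each coordinate function $f$. We have $|\nabla f|\leqslant1$ and, by (5), $|L_\beta[f]|\leqslant C\sqrt U$. Write $\delta:=2\exp(-\epsilon^{-b}/4)$.

*Short time intervals.* On $G$ we have $\langle M^f\rangle_\tau\leqslant2\epsilon^{3b}$. By (A4), the event

$$G':=G\cap\Big\{\sup_{t\leqslant\tau}|M^f(t)|<\epsilon^b\Big\}$$

satisfies $\mathbb P_x[G\setminus G']\leqslant\delta$. Over a subinterval of $[0,\tau]$ of length at most 1, the integral of $|L_\beta[f]|(X)$ is at most $C\sqrt S$, by the Cauchy–Schwarz inequality. Thus on $G'$,

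$$|f(X(t))-f(X(s))|\leqslant C\epsilon^b\qquad\text{for }s,t\in[0,\tau],\ |t-s|\leqslant1\tag{15}$$

*Integer times.* For a deterministic $t>0$, consider the event

$$A_t:=\Big\{U(X(0))\geqslant\epsilon,\ \ U(X(t))\geqslant\epsilon,\ \ \int_0^tU(X(s))\,ds\leqslant\epsilon^{3b},\ \ |f(X(t))-f(X(0))|\geqslant\epsilon^b\Big\}$$

It is invariant under time reversal on $[0,t]$. Let $\widehat M^f(t)$ be the functional $M^f(t)$ evaluated on the reversed path. The drift integrals cancel in the difference

$$M^f(t)-\widehat M^f(t)=2\big(f(X(t))-f(X(0))\big)$$

So on $A_t$, one of $|M^f(t)|$ and $|\widehat M^f(t)|$ is at least $\epsilon^b$. Use reversibility, and then apply (A4) from each starting point in $\{U\geqslant\epsilon\}$:

$$\mathbb P_\mu[A_t]\leqslant2\,\mathbb P_\mu\big[A_t,\ |M^f(t)|\geqslant\epsilon^b\big]\leqslant2\mu(U\geqslant\epsilon)\,\delta\leqslant C\epsilon^{-1-\beta}\delta$$

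By Lemmas 6 and 7, the law of $X(1)$ under $\mathbb P_x$ is at most $C\mu P_2=C\mu$. The Markov property gives, for each integer $j\geqslant2$,

$$\mathbb P_x\big[G,\ j\leqslant\tau,\ |f(X(j))-f(X(1))|\geqslant\epsilon^b\big]\leqslant C\,\mathbb P_\mu[A_{j-1}]\leqslant C\epsilon^{-1-\beta}\delta$$

Sum over $j\leqslant\epsilon^{-2-\beta}$ and combine with (15). We get $\sup_{t\leqslant\tau}|f(X(t))-f(x)|\leqslant C\epsilon^b$, outside an event of probability at most $C\epsilon^b+C\epsilon^{-3-2\beta}\delta\leqslant C\epsilon^b$. ■

To finish the proof of Theorem 1, let $\tau_n$ be the first time at which $U(X)=2^{-n}U(x)$. These times are a.s. finite by Theorem 1 (i). They tend to infinity because $X$ stays in $N$. By Lemma 10 and the strong Markov property,

$$\mathbb P_x\Big[\sup_{\tau_n\leqslant t\leqslant\tau_{n+1}}\rho(X(t),X(\tau_n))>C2^{-nb}U(x)^b\Big]\leqslant C2^{-nb}U(x)^b$$

The Borel–Cantelli lemma shows that these displacements are a.s. summable, so $X(\infty)$ exists. Summing over $n$ also gives

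$$\mathbb P_x\big[\rho(X(\infty),x)>CU(x)^b\big]\leqslant CU(x)^b\tag{16}$$

Let $D$ be the component of $N$ containing $x$. The process stays in $D$ and its limit is in $\mathcal U$, so $X(\infty)\in\partial D$. Conversely, let $p\in\partial D$ and $r>0$. By (16), $\mathbb P_y[X(\infty)\in B(p,r)]\geqslant1/2$ for all $y\in D$ close enough to $p$. Under $\mathbb P_x$, $X(1)$ is such a point with positive probability. Hence $p$ belongs to the support of the law of $X(\infty)$.

### 3.3 Proof of Theorem 2

For (i) we build a low plateau surrounded by a fixed barrier. Take three small concentric balls $B_1\subset B_2\subset B_3$ with distinct radii, and a point $p\notin\overline{B_3}$. Fix a smooth $U_0\geqslant0$ with zero set $\overline{B_1}\cup\{p\}$ and Hessian bounded by $1/2$. Fix a smooth $\chi\geqslant0$ equal to 1 on $B_3$ and to 0 near $p$.

For small $\epsilon>0$, the function $U:=U_0+\epsilon\chi$ has $K\leqslant1$ and vanishes only at $p$. It equals $\epsilon$ on $B_1$ and is at least $\epsilon$ on $B_3$.

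Fix $f\in\mathcal C_c^\infty(B_3)$ with $0\leqslant f\leqslant1$ and $f=1$ on $B_2$. Since $U_0$ is bounded away from zero on $B_3\setminus B_2$, we have, uniformly in $\epsilon$,

$$\mathcal E(f)\leqslant C,\qquad\mu[f]\leqslant\|f\|^2+C,\qquad\|f\|^2\geqslant\ell(B_1)\,\epsilon^{-1-\beta}$$

The spectral theorem and $e^{-\lambda t}\geqslant1-\lambda t$ give $\mu[fP_tf]\geqslant\|f\|^2-t\mathcal E(f)$. Therefore

$$\sup_{x\in N}\mathbb P_x[X(t)\in B_3]\geqslant\frac{\mu[fP_tf]}{\mu[f]}\geqslant\frac{\|f\|^2-Ct}{\|f\|^2+C}$$

For $t\geqslant1$ and $\epsilon=c\,t^{-1/(1+\beta)}$ with $c$ small enough, the right-hand side exceeds $1/2$. This proves (i).

For (ii), we drop the normalization of $K$ and take $U(x):=u(x_1)$ on $\mathbb T^m$. The function $u$ is even, vanishes at 0, is smooth and positive elsewhere, and satisfies

$$\forall\ y\in(0,1],\qquad u(y)=u_0(y)+\sum_{n\geqslant1}a_n\psi(2^ny)$$

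Here $\psi\geqslant0$ is a non-zero smooth function supported in $(1,3/2)$, so the terms of the sum have disjoint supports. We consider two choices.

- (a) $u_0(y)=y^k$ and $a_n=n^{-1/\beta}4^{-n}$. As $k>2$ and $4^na_n\to0$, the function $U$ is $\mathcal C^2$. It satisfies (3).
- (b) $u_0(y)=e^{-1/y}$ and $a_n=e^{-n^2}$. Then $U$ is $\mathcal C^\infty$ and does not depend on $\beta$.

Put $T(t):=\int_0^tU(X(r))\,dr$. We claim that $T(\infty)=\infty$ a.s. After the time change by the inverse of $T$, the coordinate $X_1$ is the diffusion on $(0,2\pi)$ with generator $u^\beta\partial(u^{-\beta}\partial)$, and $T(\infty)$ is its lifetime. Let $s(y):=\int_0^yu^\beta$. By Feller's test (A5) and the symmetry of the two endpoints, the claim amounts to

$$\int_0^1s(y)\,u(y)^{-\beta}\,dy=\infty$$

On $J_n:=[\frac32 2^{-n},2^{1-n}]$ we have $u=u_0$ and $s\geqslant c\,2^{-n}a_n^\beta$, where $c$ denotes positive constants independent of $n$. So $J_n$ contributes to the integral at least

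$$c\,4^{-n}a_n^\beta\,u_0(2^{1-n})^{-\beta}$$

In case (a), this is at least $c\,n^{-1}2^{n(k\beta-2-2\beta)}\geqslant c/n$. In case (b), it equals $c\,4^{-n}\exp(\beta2^{n-1}-\beta n^2)$. The sum diverges in both cases, which proves the claim.

By (1), the coordinates $X_2,\dots,X_m$, lifted to $\mathbb R$, are orthogonal martingales with the common bracket $2T(t)$. By Knight's theorem [15, Chapter V], they form a Brownian motion on $\mathbb T^{m-1}$ evaluated at time $2T(t)$. Since $T(\infty)=\infty$, they visit every non-empty open set at arbitrarily large times.

On the other hand, $\dim_H\mathcal U=m-1$. So Theorem 4 (i), proved independently below, gives $d(X(t))\to0$ for every $\beta>0$. Every point of $\mathcal U$ is thus a limit point of $X$.

### 3.4 Proof of Theorem 4

For (i), the hypothesis reads $\gamma+\frac12\dim_H\mathcal U>0$. We can find $s\geqslant0$ with $\gamma+s/2>0$, a probability measure $\sigma$ on $\mathcal U$ and a constant $C_\sigma$ such that $\sigma(B(z,r))\leqslant C_\sigma r^s$ for all balls. If $\gamma>0$, take $s=0$ and a Dirac mass. Otherwise, use Frostman's lemma (A6).

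For $f\in\mathcal C_c^\infty(N)$, Fubini's theorem gives

$$\int\mathcal E_{B(p,r)}(f)\,\sigma(dp)\leqslant C_\sigma r^s\,\mathcal E(f)$$

Integrate (11), with $R=R_0$, against $\sigma$. By the Cauchy–Schwarz inequality,

$$|f_M|\leqslant C\sqrt{C_\sigma}\,\sum_{j\geqslant0}(2^{-j}R_0)^{\gamma+s/2}\,\mathcal E(f)^{1/2}$$

The series converges, so $\|h\|_*<\infty$. By (9) with $B=M$, we have $|f_{B_x}-f_M|\leqslant C\ell(B_x)^{-1/2}\mathcal E(f)^{1/2}$, so $\|g_x\|_*<\infty$ too.

Lemmas 5 and 6 now show that $t\mapsto P_th(x)$ is integrable and is $o(1/t)$. The a.s. convergence follows from (6), as at the end of Section 2.

**Remark 11** The threshold in (i) cannot be lowered for any integer codimension $n\in\{2,\dots,m\}$. Indeed, take $U(x)=\sum_{i\leqslant n}(1-\cos x_i)$ on $\mathbb T^m$. The first $n$ coordinates of $X$ form the algorithm associated with a Morse function on $\mathbb T^n$. By [2, Theorem 3], it is positive recurrent outside its minimum when $\beta<n/2-1$. □

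We turn to (ii). If $k=2$, then $\theta=0$ and Lemma 8 gives $\|P_th\|\leqslant e^{-t/C}\|h\|$. The result follows from Lemmas 6 and 7.

Now let $k>2$. We may assume that $t$ is large enough for $\epsilon:=t^{-1/\theta}$ to be at most $1/2$. By the spectral theorem, $\Phi(s):=\mu[g_xP_s\varphi_\epsilon]$ extends holomorphically to $\{\mathrm{Re}\,s>0\}$. On this half-plane,

$$|\Phi|\leqslant\|g_x\|\,\|\varphi_\epsilon\|\leqslant Ct^a,\qquad a:=\frac{1+\beta}{2\theta}$$

Let $Q$ be the Taylor polynomial of $\Phi$ at $t$, of degree $n:=\lceil(a+1)\log_2t\rceil$. On $I:=[t/2,3t/2]$, Cauchy's estimates give

$$|\Phi-Q|\leqslant Ct^a2^{-n}\leqslant C/t$$

As $\Phi\geqslant0$ on $\mathbb R_+$, Lemma 9 implies $\int_I|Q|\leqslant C\ln t$. By (A7), $\max_I|Q|\leqslant Cn^2\ln(t)/t$. Hence $\Phi(t+1)\leqslant C\ln^3(t)/t$. Finally, $U^\theta\leqslant1/t+\varphi_\epsilon$, so Lemma 6 gives

$$\mathbb E_x\big[U^\theta(X(t))\big]\leqslant\frac1t+C\,\Phi(t+1)\leqslant\frac{C\ln^3t}{t}$$

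This ends the proof of Theorem 4.

## A Classical results

**(A1) Parabolic Harnack inequality** [10]. Let $\mathcal A=\sum a_{ij}\partial_{ij}+\sum b_i\partial_i$ on $B(0,2)\subset\mathbb R^m$, with $\Lambda^{-1}\mathrm{Id}\leqslant(a_{ij})\leqslant\Lambda\,\mathrm{Id}$ and $|b|\leqslant\Lambda$. Any non-negative solution of $\partial_tw=\mathcal Aw$ on $(0,3)\times B(0,2)$ satisfies $w(1,0)\leqslant C(m,\Lambda)\inf_{B(0,1)}w(2,\cdot)$.

**(A2) Volume and Poincaré inequality** [16, Section 5.6]. There is $C=C(M)$ such that, for any ball $B$ of radius $R\leqslant2\,\mathrm{diam}(M)$ and any smooth $f$,

$$C^{-1}R^m\leqslant\ell(B)\leqslant CR^m,\qquad\int_B(f-f_B)^2\,d\ell\leqslant CR^2\int_B|\nabla f|^2\,d\ell$$

**(A3) Totally disconnected sets** [8, Chapters II and IV]. A compact totally disconnected subset of a connected manifold of dimension at least 2 has a basis of relatively open and closed sets. Its complement is connected and dense.

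**(A4) Exponential inequality** [15, Chapter IV]. If $Z$ is a continuous local martingale with $Z(0)=0$, then for $a,v>0$,

$$\mathbb P\Big[\sup_t|Z(t)|\geqslant a,\ \langle Z\rangle_\infty\leqslant v\Big]\leqslant2e^{-a^2/(2v)}$$

**(A5) Feller's test** [9, Section 5.5]. Let $w$ be a positive, bounded, $\mathcal C^1$ function on a bounded open interval. The diffusion generated by $w\,\partial(w^{-1}\partial)$ has an a.s. infinite lifetime if and only if, for each endpoint $e$, the function $y\mapsto w(y)^{-1}\left|\int_e^yw\right|$ is not integrable near $e$.

**(A6) Frostman's lemma** [13, Chapter 8]. If $F\subset M$ is compact and $0<s<\dim_HF$, then $F$ carries a probability measure $\sigma$ with $\sup_{z,r}r^{-s}\sigma(B(z,r))<\infty$.

**(A7) Markov's polynomial inequality** [4, Chapter 5]. A real polynomial $Q$ of degree at most $n\geqslant1$ satisfies $\max_I|Q'|\leqslant2n^2|I|^{-1}\max_I|Q|$ on any segment $I$. Consequently $|Q|$ is at least half its maximum on a subinterval of length $|I|/(4n^2)$, and so $\max_I|Q|\leqslant8n^2|I|^{-1}\int_I|Q|$.
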